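# An asymptotic sufficientness postulate for contaminated Gibbs-type and Poisson–Kingman priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Camerlenghi, Corradin and Ongaro computed the exchangeable partition probability function of a Gibbs-type prior contaminated by a diffuse measure. We show that a weak asymptotic condition forces their formula. Suppose that the predictive odds between two abundant species are given, up to a mean error $o(1/n)$, by a function of their two counts which stays within $O(1/n)$ of the empirical odds. If three atoms are possible, the formula then holds exactly at every sample size, with a possibly random contamination weight. We next let the function depend also on $n$, on the number of species and on the counts of rare species. Among priors with infinitely many atoms, the solutions are exactly the regular contaminated Poisson–Kingman priors, whose partition probabilities we compute. Neither characterization holds with $O(1/n)$ in place of $o(1/n)$.

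**Keywords:** Bayesian nonparametrics; Gibbs-type priors; Poisson–Kingman partitions; predictive distributions; sufficientness postulates.

## 1. Introduction

Gibbs-type priors (Gnedin and Pitman, 2006) are the discrete random probability measures whose exchangeable partition probability function (EPPF) is $V_{n,k}\prod_i(1-\sigma)_{n_i-1}$, where $\sigma<1$ and $(a)_j$ is the rising factorial. Camerlenghi, Corradin and Ongaro (2021) combine such a prior $\tilde q$ with a diffuse measure $P_0$ into $\tilde p=\beta\tilde q+(1-\beta)P_0$. Their Theorem 1 gives the EPPF of $\tilde p$ as

$$
\Pi^{(n)}_k(n_1,\dots,n_k)=\prod_{i=1}^k(1-\sigma)_{n_i-1}\sum_{l=0}^{m_1}\binom{m_1}{l}\beta^{n-l}(1-\beta)^lV_{n-l,k-l},\tag{1}
$$

where $m_1$ is the number of singletons and $V_{0,0}=1$. It follows that the predictive odds between two species seen at least twice equal $(n_i-\sigma)/(n_j-\sigma)$.

Recovering a prior from the form of its predictions goes back to Johnson's sufficientness postulate (Zabell, 1982). Versions for species sampling are due to Zabell (1997), Lee et al. (2013), De Blasi et al. (2015) and Bacallado et al. (2017). A finite-sample version in terms of odds is in Albuquerque, Macêdo and Ospina (2026, Lemma 3.3). These results assume exact identities for all samples, and they lead to priors within the Gibbs-type class. In the opposite direction, Arbel and Favaro (2021) start from a Gibbs-type prior and approximate its predictive probabilities up to $o(1/n)$.

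Our postulate is only asymptotic, is required only in mean, and concerns only species that fill a positive fraction of the sample. It assumes nothing about the probability of a new or rare species, and it does not assume that the prior has a density. We use it to strengthen the theorem of Camerlenghi et al. in two ways: i) Theorem 1 shows that (1), averaged over $\beta$, is necessary and sufficient for the odds to depend asymptotically on the two counts alone; ii) Proposition 2 extends (1) to contaminated Poisson–Kingman priors, and Theorem 2 shows that exactly the regular ones arise when the odds may also depend on $n$, $k$, $m_1$ and the other counts of rare species. We know of no earlier characterization of either class by an asymptotic predictive condition. The proofs are in the Appendix.

## 2. Contaminated Poisson–Kingman priors and their properties

Let $X_1,X_2,\dots$ be conditionally i.i.d. from a random probability measure $\tilde p$ on a Polish space. Let $P=(P_1\ge P_2\ge\cdots)$ be the ranked masses of the atoms of $\tilde p$. For a ranked sequence $q$, write $|q|=\sum_aq_a$, and write $q^{(a_1\dots a_m)}$ for $q$ with the indicated terms deleted. Put $\beta=|P|$, so that $1-\beta$ is the possibly random weight of the contaminant. If the singletons are listed last, then (Kingman, 1978; Pitman, 2006)

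$$
\Pi^{(n)}_k(n_1,\dots,n_k)=\sum_{l=0}^{m_1}\binom{m_1}{l}\,\mathbb E\Big[(1-\beta)^l\sum_{a_1,\dots,a_{k-l}}^{\ne}\ \prod_{i=1}^{k-l}P_{a_i}^{n_i}\Big],\tag{2}
$$

where $\sum^{\neq}$ runs over distinct atoms.

Fix $\beta\in(0,1]$. An *intensity* on $(0,\beta)$ is a positive function $\rho$ such that $\log\rho$ is locally Lipschitz, $\int_0^{\beta/2}\rho=\infty$ and $\int_0^{\beta/2}x\rho(x)\,dx<\infty$. We define a $\sigma$-finite measure $\mathsf Q_\rho$ on ranked summable sequences as follows. Take a Poisson process with intensity $\rho$ on $(0,\beta/2)$, and add $j\ge0$ points of $[\beta/2,\beta)$ with weight $\prod_{i\le j}\rho(y_i)\,dy_i/j!$. Both factors satisfy the Mecke equation (Last and Penrose, 2018, Chapter 4), so for $g\geq 0$

$$
\int\sum_ag(q_a,q^{(a)})\,\mathsf Q_\rho(dq)=\iint_0^\beta g(x,q)\rho(x)\,dx\,\mathsf Q_\rho(dq).\tag{3}
$$

Set
$$w(q)=\rho(\beta-|q|)\,\mathbf 1\{|q|+q_1<\beta\},\qquad Z=\int w\,d\mathsf Q_\rho.$$
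Only the Poisson factor matters where $w>0$, and $Z>0$ because $\mathsf Q_\rho(|q|<\beta/2)>0$. When $Z<\infty$, let $\mathrm{cPK}(\rho,\beta)$ be the law of $(\beta-|q|,q_1,q_2,\dots)$ under $w\mathsf Q_\rho/Z$.

If $\rho$ is the restriction of a Lévy density, the Mecke equation applied to the largest jump shows that $\mathrm{cPK}(\rho,\beta)$ is a version of the law of the ranked jumps given that they sum to $\beta$. It is therefore the conditional Poisson–Kingman law of Pitman (2003), scaled to total mass $\beta$.

For $\delta\in\{2^{-1},2^{-2},\dots\}$, let $L_\delta$ be the number of atoms larger than $\delta$ and let $P^{\le\delta}$ be the ranked sequence of the others. Put $Y_\delta=(\beta,L_\delta,P^{\le\delta})$. The $\sigma$-fields $\sigma(Y_\delta)$ decrease as $\delta\downarrow0$, and we call their intersection $\mathcal G$.

**Definition 1.** We call $\tilde p$ a *contaminated Poisson–Kingman prior* if, for some random intensity $\rho$, the law of $P$ given $(\rho,\beta)$ is $\mathrm{cPK}(\rho,\beta)$. It is *regular* if $\rho$ can be chosen so that:

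- $\rho$ is $\mathcal G$-measurable;
- for each $\varepsilon>0$, the essential oscillation of $\rho'/\rho$ on $[\varepsilon,\beta-\varepsilon]$ is bounded by a nonrandom constant.

The first condition says that $\rho$ can be learned from the small atoms.

For any prior, define measures $\nu_m$ by
$$\int g\,d\nu_m=\mathbb E\sum^{\ne}_{a_1,\dots,a_m}g\big(P_{a_1},\dots,P_{a_m},P^{(a_1\dots a_m)}\big).$$
The measure $x_1\cdots x_m\nu_m$ has mass at most one. Let $\Delta_m(z)=\{x\in(0,\infty)^m:\sum_ix_i=z\}$ carry the measure $dx=dx_1\cdots dx_{m-1}$, which is a unit mass if $m=1$.

**Proposition 1.** *Under $\mathrm{cPK}(\rho,\beta)$, for every $m\ge1$ and $g\ge0$,*
$$
\int g\,d\nu_m=\frac1Z\int_{|q|<\beta}\int_{\Delta_m(\beta-|q|)}g(x,q)\prod_{i=1}^m\rho(x_i)\,dx\,\mathsf Q_\rho(dq).\tag{4}
$$

This is the Palm calculation of Perman, Pitman and Yor (1992) in our setting. See Section A.1.

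**Example 1 (contaminated Gibbs-type priors).** By Gnedin and Pitman (2006, Theorem 12), a Gibbs-type prior with infinitely many atoms has $\sigma\in[0,1)$, and the law of its ranked weights is a mixture over $t>0$ of $\mathrm{cPK}(tx^{-1-\sigma},1)$. Its contaminated version therefore has an intensity of the form $\rho(x)=tx^{-1-\sigma}$. This prior is regular even when $\sigma$, $t$ and $\beta$ are all random, since $L_\delta\sim\int_\delta^{\beta/2}\rho$ determines $\sigma$ and $t$.

## 3. Random partition, prediction and characterizations

Write $\rho_r(x)=x^r\rho(x)$ and let $*$ denote convolution.

**Proposition 2.** *With the singletons listed last, the EPPF of a contaminated Poisson–Kingman prior is*
$$
\Pi^{(n)}_k(n_1,\dots,n_k)=\sum_{l=0}^{m_1}\binom{m_1}{l}\mathbb E\Big[\frac{(1-\beta)^l}{Z}\int_{|q|<\beta}(\rho_{n_1}*\cdots*\rho_{n_{k-l}})(\beta-|q|)\,\mathsf Q_\rho(dq)\Big],\tag{5}
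$$
*where the integral is read as $Z$ if $l=k$.*

For $\beta=1$ this is the formula of Pitman (2003, Theorem 4). In Example 1, with $N=n_1+\dots+n_j$,
$$(\rho_{n_1}*\cdots*\rho_{n_j})(z)=\frac{t^jz^{N-j\sigma-1}}{\Gamma(N-j\sigma)}\prod_{i=1}^j\Gamma(n_i-\sigma),$$
so (5) reduces to (1) when $\beta$ and $\sigma$ are fixed.

We now turn to the converse. Suppose that the first $n$ observations form $K_n$ blocks with sizes $n_1,\dots,n_{K_n}$, and that $M_{n,r}$ of the blocks have size $r$. Let $\pi_{n,i}$ be the probability, given this partition, that $X_{n+1}$ joins block $i$. For integers $1\le\ell_n=o(n)$, put
$$S_n=(K_n,M_{n,1},\dots,M_{n,\ell_n}).$$

**Definition 2.** An *odds rule* consists of such a sequence $(\ell_n)$ and of real functions $R_n(S;r,s)$ with the following property. For every $\varepsilon>0$ there is $C_\varepsilon<\infty$ such that, for all $n$ and $S$,
$$
|sR_n(S;r,s)-r|\le C_\varepsilon\qquad\text{whenever } r,s\ge\varepsilon n,\ r+s\le n.\tag{6}
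$$
The rule is *accurate* for $\tilde p$ if, for every $\varepsilon>0$,
$$
D_n(\varepsilon):=\mathbb E\sum_{i\ne j:\ n_i,n_j\ge\varepsilon n}\big|\pi_{n,i}-R_n(S_n;n_i,n_j)\,\pi_{n,j}\big|=o(1/n).\tag{7}
$$

Condition (6) says that the rule corrects the empirical odds $r/s$ by $O(1/n)$. No continuity or product structure is imposed on the correction.

**Theorem 1.** *Suppose that $\tilde p$ has at least three atoms with positive probability. The following are equivalent.*

1. *There is an accurate rule $R_n(S;r,s)=R(r,s)$ depending only on the two counts.*
2. *For some $\sigma<1$, conditionally on $\beta$ and on $\{\beta>0\}$, the sequence $P/\beta$ is distributed as the ranked weights of a Gibbs-type prior with parameter $\sigma$ and weights $V_{n,k}(\beta)$.*
3. *For some $\sigma<1$ and some Gibbs weights $V_{n,k}=V_{n,k}(\beta)$, the EPPF is, for every $n$, the expectation over $\beta$ of the right side of (1).*

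In particular, when $\beta\in(0,1)$ is nonrandom, condition 1 singles out exactly the partitions of Camerlenghi et al. Allowing the rule more information gives a larger class.

**Theorem 2.** *Suppose that $\tilde p$ has infinitely many atoms almost surely.*

*(a) There is an accurate rule if and only if $\tilde p$ is a regular contaminated Poisson–Kingman prior. The EPPF is then given by (5).*

*(b) There is an accurate rule not depending on $S$ if and only if $\tilde p$ is a contaminated Poisson–Kingman prior with $\rho=\tau\rho_0$ on $(0,\beta)$, where $\tau>0$ is random and $\rho_0$ is a nonrandom intensity on $(0,\operatorname{ess\,sup}\beta)$.*

*(c) If $\tilde p$ is not a regular contaminated Poisson–Kingman prior, then for every rule there is $\varepsilon>0$ with $\liminf_n nD_n(\varepsilon)>0$.*

See Sections A.2–A.5 for the proofs. We first turn (7) into an exact integration-by-parts identity for the transfer of mass between two atoms. This is in the spirit of Diaconis and Ylvisaker (1979), who recover a prior from its posterior means. The identity forces the large atoms to have a product density given the small ones. A reverse martingale argument then identifies the prior. That last device is classical for mixed Poisson processes (Nguyen and Zessin, 1977; Georgii, 1979). Here it must also handle the constraint on the total mass.

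## 4. Illustrations

### 4.1 Contaminated normalized random measures

Let $\varrho$ be a positive $C^1$ Lévy density on $(0,\infty)$ with $\varrho(v)\sim Av^{-1-\sigma}$ as $v\downarrow0$, where $0<\sigma<1$. Suppose that
$$d(v)=-1-v\varrho'(v)/\varrho(v)-\lambda v$$
is bounded for some constant $\lambda$. For instance, $\varrho(v)=v^{-1-\sigma}/(1+v)$ gives $d(v)=\sigma+v/(1+v)$. Let $\tilde q$ be the corresponding normalized random measure, with total mass $T$ before normalization. Take $\tilde p=\beta\tilde q+(1-\beta)P_0$ with $\beta$ fixed.

Given $\theta=T/\beta$, the law of $P$ is $\mathrm{cPK}(\theta\varrho(\theta\,\cdot),\beta)$. Since $\delta^\sigma L_\delta\to\Lambda:=A\theta^{-\sigma}/\sigma$, the prior is regular. The strong laws of Karlin (1967), applied to the uncontaminated observations, give $K_n-M_{n,1}\sim\Gamma(2-\sigma)\Lambda n^\sigma$ almost surely. Hence
$$\hat\theta_n=n\Big\{\frac{A\,\Gamma(2-\sigma)}{\sigma(K_n-M_{n,1})}\Big\}^{1/\sigma}\longrightarrow\theta .$$
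We show in Section A.6 that
$$
R_n=\frac{r-d(\hat\theta_nr/n)}{s-d(\hat\theta_ns/n)}\tag{8}
$$
is an accurate rule. It uses the same statistics $n$, $k$ and $m_1$ that appear in (1).

### 4.2 Sharpness

**Proposition 3.**

*(i) There is a prior with infinitely many atoms which has no accurate rule, although $R(r,s)=r/s$ gives $D_n(\varepsilon)=O(1/n)$ for every $\varepsilon$.*

*(ii) Both theorems fail if (6) is dropped.*

*(iii) Theorem 1 fails for priors with exactly two atoms.*

## 5. Discussion

The two theorems classify priors with infinitely many atoms by what is needed to compare two abundant species up to $o(1/n)$. The two counts suffice for contaminated Gibbs-type priors. Adding $n$ gives an intensity of arbitrary but fixed shape. Adding the rare species gives a random intensity that can be learned from them. In each case the contaminant arises without being postulated, since moving mass between atoms leaves $\beta$ unchanged.

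Theorem 2 does not cover priors with finitely many atoms. We also have no bound on the distance from a prior to these classes in terms of $D_n$ at a single sample size.

## References

- Albuquerque, R. R., Macêdo, A. M. S. and Ospina, R. (2026). Allelic partitions of Λ-coalescents given the number of alleles: sufficiency and Gibbs rigidity. arXiv:2611.30994.
- Arbel, J. and Favaro, S. (2021). Approximating predictive probabilities of Gibbs-type priors. *Sankhya A* 83.
- Bacallado, S., Battiston, M., Favaro, S. and Trippa, L. (2017). Sufficientness postulates for Gibbs-type priors and hierarchical generalizations. *Statist. Sci.* 32.
- Camerlenghi, F., Corradin, R. and Ongaro, A. (2021). Contaminated Gibbs-type priors. arXiv:2108.11997. Later published in *Bayesian Anal.*
- De Blasi, P., Favaro, S., Lijoi, A., Mena, R. H., Prünster, I. and Ruggiero, M. (2015). Are Gibbs-type priors the most natural generalization of the Dirichlet process? *IEEE Trans. Pattern Anal. Mach. Intell.* 37.
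- Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for exponential families. *Ann. Statist.* 7.
- Georgii, H.-O. (1979). *Canonical Gibbs Measures.* Springer.
- Gnedin, A. and Pitman, J. (2006). Exchangeable Gibbs partitions and Stirling triangles. *J. Math. Sci.* 138.
- Karlin, S. (1967). Central limit theorems for certain infinite urn schemes. *J. Math. Mech.* 17.
- Kingman, J. F. C. (1978). The representation of partition structures. *J. London Math. Soc.* 18.
- Last, G. and Penrose, M. (2018). *Lectures on the Poisson Process.* Cambridge University Press.
- Lee, J., Quintana, F. A., Müller, P. and Trippa, L. (2013). Defining predictive probability functions for species sampling models. *Statist. Sci.* 28.
- Nguyen, X. X. and Zessin, H. (1977). Martin–Dynkin boundary of mixed Poisson processes. *Z. Wahrsch. Verw. Gebiete* 37.
- Perman, M., Pitman, J. and Yor, M. (1992). Size-biased sampling of Poisson point processes and excursions. *Probab. Theory Related Fields* 92.
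- Pitman, J. (2003). Poisson–Kingman partitions. *IMS Lecture Notes Monogr. Ser.* 40.
- Pitman, J. (2006). *Combinatorial Stochastic Processes.* Springer.
- Zabell, S. L. (1982). W. E. Johnson's "sufficientness" postulate. *Ann. Statist.* 10.
- Zabell, S. L. (1997). The continuum of inductive methods revisited. In *The Cosmos of Science.* University of Pittsburgh Press.

## Appendix A. Proofs

### A.1 Proof of Propositions 1 and 2

Let $\nu'_m$ be the measure on the right of (4). We split according to which of $x_1,\dots,x_m,q_1,q_2,\dots$ is strictly largest.

If it is some $x_i$, the definition of $\mathrm{cPK}(\rho,\beta)$ and $m-1$ applications of (3) give $\nu_m=\nu_m'$ on that set.

If it is $q_1$, apply (3) $m$ times to $\nu_m$, and once, at the point $q_1$, to $\nu'_m$. Both integrals of $g$ become
$$
\frac1Z\int_{|q|<\beta}\int_{\Delta_{m+1}(\beta-|q|)}g\big(x_1,\dots,x_m,q\cup\{x_{m+1}\}\big)\,\mathbf 1\{x_{m+1}>\max(x_1,\dots,x_m,q_1)\}\prod_{i=1}^{m+1}\rho(x_i)\,dx\,\mathsf Q_\rho(dq).
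$$

Ties for the largest term are null for both measures. For $m=1$ this uses $\mathsf Q_\rho(|q|+q_1=\beta)=0$, which follows from (3) applied at $q_1$. This proves (4). Substituting (4) into (2) gives (5). ∎

### A.2 An integration-by-parts identity

Let $N_a$ be the number of the first $n$ observations that fall on atom $a$, and put $c_n=sR_n-r$. We take $C_\varepsilon\ge1$ and nonincreasing in $\varepsilon$. Ranked sequences with sum at most one carry the product topology unless we say otherwise. By Kingman's theorem, ranked relative block sizes converge almost surely to the ranked atoms.

Points of the space carrying $\nu_2$ are written $(x,y,q)$. Such a point determines $P$, and hence each $Y_\delta$. Put
$$z=x+y,\qquad u=x/z,\qquad \partial=\partial_x-\partial_y.$$
A Borel function $c(x,y,q)$ is *locally bounded* if it is bounded on each set $\{x,y\ge\varepsilon\}$. The identity we need is
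$$
\int F(z,q)\,[\,xy\,\partial\psi+y\,c\,\psi\,]\,d\nu_2=0\tag{9}
$$
for all $\psi\in C^1_c((0,\infty)^2)$ and all bounded Borel $F$. Replacing $\psi$ by $\psi/(xy)$ shows that (9) is equivalent to
$$
\int F(z,q)\,[\,\partial\psi+h\psi\,]\,d\nu_2=0,\qquad h=\frac{c-1}x+\frac1y.\tag{10}
$$

**Lemma 1.** *Suppose that, along one subsequence, $nD_n(\varepsilon)\to0$ for every $\varepsilon$. Then (9) holds for a locally bounded $c$ which, for each $\delta$, is a.e. on $\{x,y>\delta\}$ a function of $(Y_\delta,x,y)$. Moreover:*

*(i) if the rule does not depend on $S$, then $c$ can be taken to be a function of $(x,y)$;*

*(ii) if the rule is accurate and depends only on $(r,s)$, then $c$ can be taken to be a function of $u$, bounded on compact subsets of $(0,1)$.*

*Proof.* Let $\psi$ be supported in $[\varepsilon,\infty)^2$, let $F=F(q)$ be continuous, and let $n\ge2/\varepsilon$. For atoms $a\ne b$, write $x=P_a$ and $y=P_b$. Let $\hat q$ be the ranked sizes, divided by $n$, of the blocks not coming from $a$ or $b$. Put $f(r,s)=\psi(r/n,s/n)F(\hat q)$.

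Blocks of size at least two come from atoms, and their predictive probabilities are the conditional means of the masses of those atoms. The weight $f(N_a,N_b)$ is determined by the partition and the two blocks. Therefore
$$
\Big|\mathbb E\sum_{a\ne b}f(N_a,N_b)\big[N_bx-N_ay-y\,c_n(S_n;N_a,N_b)\big]\Big|\le\|\psi\|_\infty\|F\|_\infty\,nD_n(\varepsilon).
$$

Given $P$, $\hat q$ and $N_a+N_b$, the count $N_a$ is binomial with success probability $u$. Shifting the summation index gives
$$
\mathbb E[(N_bx-N_ay)f(N_a,N_b)\mid P]=\mathbb E\big[N_ay\{f(N_a-1,N_b+1)-f(N_a,N_b)\}\mid P\big].
$$
This is bounded by a constant times $xy$, and it tends to $-xy\,\partial\psi(x,y)F(P^{(ab)})$.

For the remaining term, define
$$\bar c_n(x,y,q)=\mathbb E\big[c_n(S_n;N_a,N_b)\mathbf 1\{N_a\ge nx/2,\ N_b\ge ny/2\}\mid P\big],$$
so that $|\bar c_n|\le C_{\min(x,y)/2}$. By bounded convergence,
$$\mathbb E[y\,c_nf\mid P]-y\,\bar c_n\,\psi(x,y)F(P^{(ab)})\to0.$$
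Both terms are bounded by a constant times $xy$, because $\mathbf 1\{N_a\ge\varepsilon n\}\le N_a/(\varepsilon n)$ and $\mathbf 1\{x\ge\varepsilon\}\le x/\varepsilon$. Dominated convergence now gives, along the subsequence,
$$
\int F(q)\,[\,xy\,\partial\psi+y\,\bar c_n\psi\,]\,d\nu_2\to0.\tag{11}
$$

The functions $\bar c_n/C_{\min(x,y)/2}$ are bounded by one. Take a weak limit point in $L^2(xy\,\nu_2)$ and multiply it by $C_{\min(x,y)/2}$ to obtain $c$. Then (9) holds for continuous $F(q)$. Since $\partial z=0$, we may multiply $\psi$ by any smooth function of $z$. So the image under $(z,q)$ of the finite signed measure $[xy\,\partial\psi+yc\psi]\nu_2$ is zero, which is (9) in full.

Now let $x,y>\delta$. Let $S_n'$ be the value $S_n$ would take if each of the $L_\delta$ large atoms had been seen more than $\ell_n$ times, the other blocks being unchanged. Since $\ell_n=o(n)$, we have $\mathbb P(S_n\ne S_n'\mid P)\to0$. The law of $(S'_n,N_a,N_b)$ given $P$ depends only on $(Y_\delta,x,y)$. Hence $\bar c_n$ differs by $o(1)$, pointwise, from a function of $(Y_\delta,x,y)$ obeying the same bound. Such functions form a closed, hence weakly closed, subspace of $L^2$. This proves the stated dependence. Statement (i) follows in the same way, since $\bar c_n$ is then a function of $(x,y)$.

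In case (ii), $c_n=c_*(r,s)$. Taking $n=r+s$ in (6) gives $|c_*(r,s)|\le C_\varepsilon$ when $r,s\ge\varepsilon(r+s)$. Put $e(u)=\min(u,1-u)/2$, $\gamma_0=0$, and, for $j\geq1$,
$$\gamma_j(u)=\mathbb E\big[c_*(B,j-B)\mathbf 1\{B,\,j-B\ge je(u)\}\big],\qquad B\sim\mathrm{Bin}(j,u).$$
Then $|\gamma_j(u)|\le C_{e(u)}$. With $T_n=N_a+N_b$, we have $\bar c_n-\mathbb E[\gamma_{T_n}(u)\mid P]\to0$, since both truncations are eventually inactive.

We average over $n$ with weights $1/n$. Given $P$, the count $T_n$ is $\mathrm{Bin}(n,z)$, and
$$\sum_{n\le M}\frac{\mathbb P(T_n=j)}n=\frac{\mathbb P(T_M\ge j)}j\qquad(j\ge1),$$
because $(j/n)\mathbb P(T_n=j)$ is the probability that the $j$th success occurs at time $n$. Summing over $j$ gives
$$\sum_{j\le M}\frac{\mathbb P(T_M<j)}j=\sum_{n\le M}\frac{(1-z)^n}n\le\log(1/z).$$
With $H_M=\sum_{n\le M}1/n$, it follows that
$$\frac1{H_M}\sum_{n\le M}\frac{\bar c_n}n-\Gamma_M(u)\to0,\qquad \Gamma_M(u)=\frac1{H_M}\sum_{j\le M}\frac{\gamma_j(u)}j,$$
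pointwise and locally boundedly. Here (11) holds along the full sequence, so it also holds with $\Gamma_M(u)$ in place of $\bar c_n$. A weak limit point of $\Gamma_M(u)/C_{e(u)}$, multiplied by $C_{e(u)}$, is the required $c$. ∎

**Lemma 2.** *If (9) holds with $c$ locally bounded, then for every rule and every $\varepsilon\in(0,1)$,*
$$
nD_n(\varepsilon)\le\frac1\varepsilon\,\mathbb E\sum_{a\ne b}\mathbf 1\{P_a,P_b\ge\tfrac\varepsilon4;\ N_a,N_b\ge\varepsilon n\}\,\big|c(P_a,P_b,P^{(ab)})-c_n(S_n;N_a,N_b)\big|+o(1).
$$

*Proof.* Choose $\chi\in C_c^1$ with $0\le\chi\le1$, equal to one on $[\varepsilon/2,1]^2$ and supported in $[\varepsilon/4,\infty)^2$. Fix a partition of the sample and two of its blocks, of sizes $r,s\ge\varepsilon n\ge2$.

Given $P$, the probability of this partition, with the two blocks coming from atoms $a$ and $b$, has the form $x^ry^sF(z,q)$ with $0\le F\le1$. Apply (9) with this $F$ and $\psi=\chi x^ry^s$. Writing $\mathbb E'$ for expectation given the partition, we obtain
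$$\mathbb E'[\chi\,(sx-ry-yc)]=\mathbb E'[xy\,\partial\chi].$$
Consequently
$$
s(\pi_{n,i}-R_n\pi_{n,j})=\mathbb E'[sx-ry-yc_n]=\mathbb E'\big[\chi y(c-c_n)+xy\,\partial\chi+(1-\chi)(sx-ry-yc_n)\big].
$$
The first term gives the stated sum, since $n/s\le1/\varepsilon$. The other two are $O(n)\mathbf 1\{\min(x,y)<\varepsilon/2\}$. At most $1/\varepsilon$ blocks have size at least $\varepsilon n$, and
$$
\sum_{a:\,P_a<\varepsilon/2}\mathbb P(N_a\ge\varepsilon n\mid P)\le\sum_{a:\,P_a<\varepsilon/2}\frac{\mathbb E[N_a\mathbf 1\{N_a\ge\varepsilon n\}\mid P]}{\varepsilon n}\le\frac1\varepsilon\,\mathbb P\big(\mathrm{Bin}(n-1,\tfrac\varepsilon2)\ge\varepsilon n-1\big).
$$
This is exponentially small, so those two terms contribute $o(1)$. ∎

### A.3 Conditional densities

We disintegrate the finite measure $x_1\cdots x_m\nu_m$ with respect to $(z,q)$, where now $z=\sum_ix_i$. Dividing the conditional laws by $x_1\cdots x_m$ gives nonzero Radon measures $\kappa_{z,q}$ on $\Delta_m(z)$. Put
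$$\partial_{ij}=\partial_{x_i}-\partial_{x_j},\qquad h_{ij}=h\big(x_i,x_j,q\cup\{x_l:l\ne i,j\}\big).$$

**Lemma 3.** *Suppose that (10) holds with $h$ locally bounded, and let $m\ge2$. For almost every $(z,q)$, the measure $\kappa_{z,q}$ has a positive, locally Lipschitz density $\kappa$ on $\Delta_m(z)$, and $\partial_{ij}\log\kappa=h_{ij}$ almost everywhere.*

*Proof.* Let $\psi_3,\dots,\psi_m\in C_c^1(0,\infty)$ and let $G$ be bounded and Borel. In (10), take the bounded function
$$F(q)=\sum^{\ne}\psi_3(q_{a_3})\cdots\psi_m(q_{a_m})\,G(q^{(a_3\dots a_m)}).$$
By linearity, approximation in $C^1$ and the symmetry of $\nu_m$,
$$\int G(q)\,[\partial_{ij}\psi+h_{ij}\psi]\,d\nu_m=0\qquad\text{for all }\psi\in C^1_c((0,\infty)^m).$$
As in Lemma 1, $G$ may also depend on $z$. Using a countable dense family of test functions, we get $\partial_{ij}\kappa_{z,q}=h_{ij}\kappa_{z,q}$ in the sense of distributions, for almost every $(z,q)$.

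Mollify $\kappa_{z,q}$ within its hyperplane by a nonnegative kernel of radius $\eta$. The directions $\partial_{ij}$ span the hyperplane and the $h_{ij}$ are locally bounded. So on each compact convex subset of $\Delta_m(z)$ we have $|\nabla\kappa_\eta|\le C\kappa_\eta$ for all small $\eta$, and therefore
$$\kappa_\eta(x)\le e^{C|x-x'|}\kappa_\eta(x').$$
The masses of the $\kappa_\eta$ are locally bounded. By the Arzelà–Ascoli theorem, $\kappa_{z,q}$ has a density satisfying the same inequalities. This density is not identically zero, so it is positive and locally Lipschitz. The distributional equation then holds almost everywhere. ∎

**Lemma 4.** *Let $0<\lambda\le\infty$, and let $h$ be Borel and bounded on compact subsets of $\{x,y>0,\ x+y<\lambda\}$. Suppose that $h(x,y)=h(x,v)-h(y,v)$ for almost all positive $x,y,v$ with sum less than $\lambda$. Then $h(x,y)=\phi(x)-\phi(y)$ a.e. for some $\phi$ that is essentially bounded on compact subsets of $(0,\lambda)$. This $\phi$ is a.e. unique up to an additive constant.*

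*Proof.* Suppose that $g(x)=g(y)$ for almost all $x+y<\lambda$. Then $g$ is a.e. constant on $(0,\lambda/2)$, and comparison with small $y$ extends this to $(0,\lambda)$. This proves uniqueness.

The function $\phi_\eta(x)=\eta^{-1}\int_\eta^{2\eta}h(x,v)\,dv$ represents $h$ on $\{x+y<\lambda-2\eta\}$. By uniqueness, these functions agree on their common domains after constants are added. Let $\eta\downarrow0$ along a sequence. ∎

### A.4 Proof of Theorem 1

*1 implies 2.* By Lemma 1(ii), identity (10) holds with $h=h(x,y)$ defined on the whole quadrant and homogeneous of degree $-1$. Since $\nu_3\ne0$, Lemma 3 applies on some $\Delta_3(z)$. As $\partial_{12}=\partial_{13}-\partial_{23}$, we have $h(x,y)=h(x,v)-h(y,v)$ a.e. on that simplex. By homogeneity this holds a.e. on $(0,\infty)^3$. Lemma 4 gives $h(x,y)=\phi(x)-\phi(y)$ a.e.

For each $t>0$, the function $t\phi(tx)$ also represents $h$. Hence $t\phi(tx)=\phi(x)+\alpha(t)$ a.e. for a constant $\alpha(t)$. Then $\alpha(tt')=t'\alpha(t)+\alpha(t')$, and symmetry in $t,t'$ gives $\alpha(t)=\alpha_0(t-1)$. So $x(\phi(x)-\alpha_0)$ is a.e. invariant under every dilation. By Fubini's theorem it is a.e. a constant, which we call $-1-\sigma$. Thus
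$$h(x,y)=-(1+\sigma)(1/x-1/y)$$
outside a null set of ratios $x/y$. This exceptional set is null on every simplex.

By Lemma 3, for every $k\ge2$ and almost every $(z,q)$, the measure $\kappa_{z,q}$ has density proportional to $\prod_{i\le k}x_i^{-1-\sigma}$. Since $x_1\cdots x_k\kappa_{z,q}$ is a probability measure, $\sigma<1$, and under it $x/z$ is Dirichlet$(1-\sigma,\dots,1-\sigma)$. Therefore, for bounded Borel $g$ and $n=n_1+\dots+n_k$,
$$
\mathbb E\Big[g(\beta)\sum^{\ne}\prod_{i=1}^kP_{a_i}^{n_i}\Big]=\frac{\prod_i(1-\sigma)_{n_i-1}}{(k-k\sigma)_{n-k}}\int g(z+|q|)\,z^{n-k}x_1\cdots x_k\,d\nu_k .
$$
The integral depends on $(n_1,\dots,n_k)$ only through $n$ and $k$. The identity is trivial for $k=1$. So, given $\beta>0$, the EPPF of $P/\beta$ has Gibbs form with parameter $\sigma$.

*2 implies 3.* Condition on $\beta$ in (2).

*3 implies 1.* Enlarging a block of size at least two changes neither $k$ nor $m_1$. So $R(r,s)=(r-\sigma)/(s-\sigma)$ has $D_n(\varepsilon)=0$ for $n\ge2/\varepsilon$. It satisfies (6), because $sR-r=\sigma(r-s)/(s-\sigma)$. ∎

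### A.5 Proof of Theorem 2

Suppose that some rule has $\liminf_n nD_n(\varepsilon)=0$ for every $\varepsilon$. Since $D_n(\varepsilon)$ is monotone in $\varepsilon$, a diagonal subsequence satisfies the hypothesis of Lemma 1. Steps 1–3 show that $\tilde p$ is then a regular contaminated Poisson–Kingman prior. This proves (c) and necessity in (a).

**Step 1: the shape of the intensity.** Put $\lambda_\delta=\sum_a(P_a-\delta)_+$ and $I_\delta=(\delta,\delta+\lambda_\delta)$. These are functions of $Y_\delta$, and $I_\delta$ increases to $(0,\beta)$ as $\delta\downarrow0$.

Restrict $\nu_m$ to $\{\min_ix_i>\delta\ge q_1\}$. This gives $m!$ times the joint law, on $\{L_\delta=m\}$, of the large atoms in random order and of $P^{\le\delta}$. By Lemmas 1 and 3, given $Y_\delta$ with $L_\delta=m\ge4$, the large atoms have a positive, locally Lipschitz density $\kappa$ on
$$\Sigma_\delta=\Big\{x\in(\delta,\infty)^m:\ \sum_i(x_i-\delta)=\lambda_\delta\Big\},$$
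and $\partial_{ij}\log\kappa=h_\delta(Y_\delta,x_i,x_j)$ a.e. for a Borel function $h_\delta$. In particular $P_1>P_2$ almost surely.

Since $m\ge4$, the projection of Lebesgue measure on $\Sigma_\delta$ to three coordinates is equivalent to Lebesgue measure on $\{x_i>\delta,\ \sum_{i\le3}(x_i-\delta)<\lambda_\delta\}$. Use $\partial_{12}=\partial_{13}-\partial_{23}$ and apply Lemma 4, shifted by $\delta$. We get $h_\delta=\phi_\delta(x)-\phi_\delta(y)$ with $\phi_\delta$ defined on $I_\delta$. With $\rho_\delta=\exp\int\phi_\delta$, it follows that $\kappa\propto\prod_i\rho_\delta(x_i)$.

For $\delta$ so small that $L_\delta\ge4$ and $[\beta/4,\beta/2]\subset I_\delta$, fix the free factor $te^{\alpha x}$ by requiring $\rho_\delta(\beta/4)=\rho_\delta(\beta/2)=1$. The explicit construction in Lemma 4 makes $\rho_\delta$ a measurable function of $Y_\delta$.

If $\delta'<\delta$, conditioning on $Y_\delta$ amounts to conditioning on $Y_{\delta'}$ and on the atoms in $(\delta',\delta]$. Hence also $\kappa\propto\prod_i\rho_{\delta'}(x_i)$ on $\Sigma_\delta$. Uniqueness in Lemma 4 gives $\rho_{\delta'}=\rho_\delta$ on $I_\delta$ almost surely. The limit $\rho=\lim\rho_\delta$ is thus a $\mathcal G$-measurable positive function on $(0,\beta)$ with locally Lipschitz logarithm. Almost surely, for all small $\delta$,
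$$
\text{given }Y_\delta,\text{ the large atoms have density proportional to }\prod_i\rho(x_i)\text{ on }\Sigma_\delta.\tag{12}
$$

Write $\phi=\rho'/\rho$. Since $h$ is locally bounded, $|\phi(x)-\phi(y)|$ has a nonrandom essential bound on $\{x,y\ge\varepsilon/2,\ x+y<\beta\}$. Comparing $x\in[\varepsilon,\beta-\varepsilon]$ with $y\in(\varepsilon/2,\varepsilon)$ gives the oscillation bound in Definition 1.

**Step 2: the number of atoms.** Define $w$ from $\rho$ as in Section 2, and put
$$\bar\rho(\delta)=\int_\delta^{\beta/2}\rho,\qquad N=L_\delta-1,\qquad t_\delta=N/\bar\rho(\delta).$$
Let $\mathsf B_\delta$ be the law of the ranked sequence $q$ formed by the fixed sequence $P^{\le\delta}$ and by i.i.d. points $\xi_1,\dots,\xi_N$ with density $\rho/\bar\rho(\delta)$ on $(\delta,\beta/2)$. Eliminating the largest coordinate in (12) shows that the law of $(P_2,P_3,\dots)$ given $Y_\delta$ is
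$$\mu_\delta=w\,\mathsf B_\delta/\mathsf B_\delta(w).$$

Let $\mu$ be the law of $(P_2,P_3,\dots)$ given $\mathcal G$. Apply reverse martingale convergence to a countable convergence-determining class. Almost surely, $\mu_\delta\to\mu$ weakly in the $\ell^1$ topology, and $\mu$ is carried by sequences with infinitely many positive terms and $|q|+q_1<\beta$. Fix such a realization. The constants below may depend on it, but not on $\delta$.

Choose $\eta>0$ so that the open set
$$U=\{q_2>\eta,\ |q|+q_1<\beta-\eta\}$$
has $\mu(U)>0$. Let $V=\{q_1>\eta,\ |q|+q_1<\beta\}$, which contains $U$. On $V$ we have $\eta<\beta-|q|<\beta-\eta$, so $w$ is bounded away from zero and infinity there. Since $\liminf\mu_\delta(U)>0$ and $\mu_\delta(V)\le1$, for small $\delta<\eta/2$ we get
$$0<\mathsf B_\delta(U)\le\mathsf B_\delta(V)\le C\,\mathsf B_\delta(U).$$

Let $q'$ be $q$ without $\xi_N$, and let $E=\{q'_1>\eta,\ |q'|+q_1'<\beta-\eta\}$. Then $E$ is independent of $\xi_N$, and
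$$U\subset E,\qquad E\cap\{\xi_N\le\eta\}\subset V.$$
Also $\mathsf B_\delta(\xi_N\le\eta)\ge1-\bar\rho(\eta)/\bar\rho(\eta/2)>0$. So the probabilities of $U$, $V$ and $E$ are comparable, uniformly in small $\delta$.

On $V$ there are at most $2/\eta$ points in $(\eta/2,\eta]$. On $U$ some $\xi_i$ exceeds $\eta$. By the symmetry of the $\xi_i$,
$$
t_\delta\,[\bar\rho(\eta/2)-\bar\rho(\eta)]\,\mathsf B_\delta(E)\le N\,\mathsf B_\delta(V,\ \eta/2<\xi_N\le\eta)\le\frac2\eta\,\mathsf B_\delta(V),
$$
$$
\mathsf B_\delta(U)\le N\,\mathsf B_\delta(E,\ \xi_N>\eta)=t_\delta\,\bar\rho(\eta)\,\mathsf B_\delta(E).
$$
Thus $t_\delta$ stays bounded away from zero and infinity.

Since $L_\delta\to\infty$, we get $\int_0^{\beta/2}\rho=\infty$. Since $\sum_j2^{-j}L_{2^{-j}}\le2\beta$, we get $\int_0^{\beta/2}x\rho(x)\,dx=\int_0^{\beta/2}\bar\rho<\infty$. So $\rho$ is an intensity.

**Step 3: the limit.** The variable $\tau=\limsup_\delta t_\delta\in(0,\infty)$ is $\mathcal G$-measurable. Pass to a subsequence with $t_\delta\to\tau$.

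Under $\mathsf B_\delta$, the points above any fixed level $\zeta>0$ converge in total variation to a Poisson process. The expected sum of the other points is at most $t_\delta\int_0^\zeta x\rho(x)\,dx+|P^{\le\delta}|$. Hence $\mathsf B_\delta$ converges weakly in $\ell^1$ to the Poisson law $\mathsf Q$ with intensity $\tau\rho$ on $(0,\beta/2)$.

Let $g$ be bounded and continuous, and let $\chi(q)=\chi_0(\beta-|q|)$ with $0\le\chi_0\in C_c(0,\beta)$. The function $g\chi w$ is bounded, and it is continuous off the $\mathsf Q$-null set $\{|q|+q_1=\beta\}$. Therefore
$$\mathsf B_\delta(w)\,\mu_\delta(g\chi)=\mathsf B_\delta(g\chi w)\to\mathsf Q(g\chi w),\qquad \mu_\delta(g\chi)\to\mu(g\chi).$$
Take $g=1$ and choose $\chi_0$ so that both limits are positive. Then $\mathsf B_\delta(w)$ tends to some $Z'\in(0,\infty)$. Letting $\chi_0\uparrow1$ gives $\mu=w\mathsf Q/Z'$. So the law of $P$ given $\mathcal G$ is $\mathrm{cPK}(\tau\rho,\beta)$, and the prior is regular.

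**Step 4: necessity in (b).** By Lemma 1(i), $h$ is now a nonrandom function of $(x,y)$. Almost every realization of $\rho$ satisfies $\phi(x)-\phi(y)=h(x,y)$ a.e. on $\{x+y<\beta\}$. So any two such realizations differ by a factor $te^{\alpha x}$ on their common domain.

Take realizations with $\beta$ tending to $\operatorname{ess\,sup}\beta$, adjust these factors, and join them into one nonrandom function $\rho_0$. A factor $te^{\alpha x}$ does not affect (12). So Steps 2 and 3 apply with $\rho_0$ in place of $\rho$.

**Step 5: sufficiency.** Let the prior be regular, with $\phi=\rho'/\rho$. Condition on $(\rho,\beta)$, use (4) with $m=2$, and integrate by parts on each segment. This gives (10) with $h=\phi(x)-\phi(y)$, and hence (9) with
$$
c=x\{\phi(x)-\phi(y)\}+1-x/y.\tag{13}
$$
By regularity, $|c|\le C_{\min(x,y)}$ a.e. for some finite constants $C_\varepsilon$, nonincreasing in $\varepsilon$. For each $\delta$, moreover, $c$ is a.e. a Borel function of $(Y_\delta,x,y)$.

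By (4), almost surely no atom equals $\delta$. So $Y_\delta$ is the almost sure limit of the statistic $\hat Y_{n,\delta}$ with components
$$1-\frac{M_{n,1}}n,\qquad K_n-\sum_{r\le\delta n}M_{n,r},\qquad\text{the ranked relative sizes of the blocks of size at most }\delta n.$$

Let $\mathbb M$ be the finite measure under which a pair of atoms $a\ne b$ is marked with weight $P_aP_b$. For $\delta=2^{-j}$, approximate the Borel function above in $\mathbb M$-measure by a continuous one, and evaluate the latter at $(\hat Y_{n,\delta},N_a/n,N_b/n)$. This gives statistics $\tilde c_{n,j}$ and increasing integers $n(j)$ such that
$$\mathbb M(|\tilde c_{n,j}-c|>1/j)<1/j\qquad\text{for } n\ge n(j).$$

For $n(j)\le n<n(j+1)$, take $\ell_n=\lceil2^{-j}n\rceil$. Let $c_n(S;r,s)$ be $\tilde c_{n,j}$ truncated at $\pm C_{\min(r,s)/(2n)}$, with $c_n=0$ wherever this leaves it undefined. Then $R_n=(r+c_n)/s$ is an odds rule. The truncation level eventually bounds $|c|$, so $c_n\to c$ in $\mathbb M$-measure. Lemma 2 and bounded convergence show that the rule is accurate.

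In case (b), the function (13) is nonrandom and locally bounded on $\{x+y<\operatorname{ess\,sup}\beta\}$. The same construction then works without $\hat Y_{n,\delta}$. ∎

### A.6 Details for Section 4

*Accuracy of (8).* Replace (8) by $r/s$ when $s\le2\sup|d|$ or $K_n\le M_{n,1}$. Otherwise
$$c_n=\frac{r\,d(\hat\theta_ns/n)-s\,d(\hat\theta_nr/n)}{s-d(\hat\theta_ns/n)},$$
so (6) holds. For each pair of atoms, $c_n$ converges almost surely to $x\,d(\theta y)/y-d(\theta x)$. This is (13) for $\rho=\theta\varrho(\theta\,\cdot)$, so Lemma 2 applies.

*Proof of Proposition 3.* (i) The Poisson–Dirichlet law with parameter one is $\mathrm{cPK}(1/x,1)$, and it satisfies (9) with $c=0$. Reweight it by a density proportional to $G=1+\sum_aP_a^2$. Applying the identity to $\psi G$ shows that the new law satisfies (9) with the bounded function $c=2x(x-y)/G$. Lemma 2 with $c_n=0$ gives $D_n(\varepsilon)=O(1/n)$.

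By Lemma 3, on $\Sigma_\delta$ we have
$$\partial_{12}\log\kappa=\frac1{x_2}-\frac1{x_1}+\frac{2(x_1-x_2)}G.$$
If an accurate rule existed, Lemmas 1 and 3 would make this a.e. a function of $(Y_\delta,x_1,x_2)$. That is false when $L_\delta\ge4$, because $G$ changes when mass is moved between $x_3$ and $x_4$.

(ii) Take $P_a=2^{-a}$, and let $R(r,s)$ be a power of two nearest to $r/s$. Then $D_n(\varepsilon)$ is at most
$$\mathbb E\sum_{a\ne b}\mathbf 1\{N_a,N_b\ge\varepsilon n\}\,|P_a-R(N_a,N_b)P_b|,$$
and the summands are bounded. Atoms smaller than $\varepsilon/2$ contribute an exponentially small amount, as in Lemma 2. For each of the finitely many other pairs, $R(N_a,N_b)=P_a/P_b$ except with exponentially small probability. So (7) holds. But the measures $\kappa_{z,q}$ with $m=2$ are purely atomic, whereas they have densities for all the priors in Theorems 1 and 2.

(iii) Let the two atoms be $W$ and $1-W$, where $W$ has density $f(u)\propto1+u(1-u)$. Then (9) holds with
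$$c(u)=uf'(u)/f(u)+1-u/(1-u).$$
By Lemma 2, the rule $R(r,s)=\{r+c(r/(r+s))\}/s$ is accurate. A Gibbs-type prior with exactly two atoms has symmetric beta weights, and $f$ is not a beta density. ∎
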